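\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Pol}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\D}{\mathbf D}
\newcommand{\cc}{\mathbf c}
\newcommand{\z}{\mathbf z}
\newcommand{\Id}{\mathrm{Id}}
\title{\textbf{\normalsize Orthonormal bases with a spectrally diagonal stiffness matrix for the $p$-version on polytopal meshes, and multigrid with one pointwise smoothing step}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Poisson problem in dimension $d\ge2$ on shape regular meshes of star-shaped, possibly nonconvex, polytopes. We construct nested conforming spaces that reproduce the polynomials of degree $p$, and whose dimension is at most $1+O(p^{-1}\log p)$ times that of the standard Virtual Element space. Each space has a computable, locally supported basis in which the mass matrix is the identity and, at the same time, the diagonal of the stiffness matrix is equivalent to the mesh-scaled $H^1$ norm, uniformly in $h$ and $p$. A two-level method with one pointwise Jacobi or Gauss--Seidel step then converges uniformly in $h$ and $p$. On every fixed mesh, the V- and W-cycles with one such step converge uniformly in $p$ and in the number of levels. The bases have $O(p^{d-1}\log p)$ functions per face, and we prove that this number is optimal. More precisely, on simplicial meshes with $O(Rp^{d-1})$ functions per face, $1\le R\lesssim\log p$, the best simultaneous conditioning of the two matrices lies between $p^{c/R}$ and $p^{2/R}$, up to constants.
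\end{abstract}

\section*{Introduction}
The Virtual Element Method (VEM) \cite{VEM} provides conforming discretizations on polytopal meshes, with one polynomial space per element. Its $p$-version was introduced in \cite{hpVEM}. The resulting systems are ill-conditioned, and the choice of the basis has a strong influence on them \cite{Mas}. Substructuring and $h$-multigrid solvers have been studied, for instance, in \cite{BPP,ABBV}.

Antonietti, Mascotto and Verani \cite{AMV} proposed a $p$-multigrid method for the VEM with a pointwise smoother. To make the transfer operators computable, they changed the local spaces. Their convergence theorem requires a number of smoothing steps that grows like a high power of $p$. They trace this growth to the stabilization and to the lack of a computable inner product that is equivalent to the $H^1$ seminorm, and they leave open whether a computable $L^2$-orthonormal virtual basis exists. Behind these remarks is a question that makes sense already for triangles. Can a local conforming basis be orthonormal in $L^2$ and, uniformly in $p$, almost orthogonal in $H^1$?

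The literature addresses the two requirements separately. For the stiffness matrix of the $p$-version, the classical splitting into vertex, edge and interior functions loses a factor $\log^2p$ \cite{BCMP}. Uniform bounds are obtained by solving on overlapping vertex patches \cite{SMPZ}. For the mass matrix on simplices, there are frames \cite{HW} and preconditioners \cite{AJ} that are uniform in $p$, and mass-lumped elements that are found degree by degree \cite{CJRT,Mul}. The bases of \cite{BFKP} diagonalize the interior blocks of both matrices on a reference simplex. Continuous orthonormal local bases of lowest order on triangulations were built in \cite{DGH2}.

In this paper we answer the question and determine the price of a positive answer.
\begin{itemize}
\item On shape regular polytopal meshes, both requirements can be met with $1+O(p^{-1}\log p)$ times the number of unknowns of the VEM (Theorem \ref{thm:main}).
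\item In this basis one pointwise smoothing step suffices. The two-level method is uniform in $h$ and $p$ (Theorem \ref{thm:two}). The V- and W-cycles are uniform in $p$ and in the number of levels, and their rate depends on the mesh size only through a duality constant (Theorem \ref{thm:multi}).
\item The two requirements are incompatible with the usual layout of $O(p^{d-1})$ basis functions per face. On simplicial meshes, the order $p^{d-1}\log p$ is necessary and sufficient (Theorem \ref{thm:sharp}).
\end{itemize}

The construction splits the identity into local $L^2$-orthogonal projectors that are bounded in $H^1$. This idea is due to Coifman and Meyer \cite{CM}. It was extended to manifolds, by induction on the dimension, in \cite{BDK}. Those projectors use reflections and cut-off functions, so they do not preserve polynomials, and applying them to a polynomial space multiplies its dimension. Our main tool is a one-dimensional projector that preserves the boundary value and maps $\Pol_p$ into a space of only $O(\log p)$ polynomials of degree $O(p)$. It is built with fast decreasing polynomials, a classical device \cite{IT}. Enlarging a space to gain orthogonality goes back to \cite{DGH1}.

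Our spaces are not the standard virtual ones, and we make no claim about the linear system of the standard VEM. Their functions are explicit, so no stabilization is needed. We have not optimized the constants, and we report no computations.

The paper is organized as follows. Section \ref{sec:spaces} contains the construction and an error estimate. The multigrid algorithm is described in Section \ref{sec:alg} and analyzed in Section \ref{sec:conv}. Section \ref{sec:sharp} is devoted to optimality.

We use the usual Sobolev norms $\|\cdot\|_{s,\omega}$ and seminorms $|\cdot|_{s,\omega}$, omitting $\omega$ when it is clear. The space of polynomials of total degree at most $N$ is $\Pol_N(\omega)$. Unless stated otherwise, the constants $c$, $C$ and those hidden in $\lesssim$ and $\approx$ depend only on $d$, on $\Omega$ and on the mesh parameter $\rho$ defined below. For $N\ge1$, $I=(0,1)$ and a shape regular simplex $T$, we recall the inverse estimates \cite{Sch}
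\begin{equation}\label{markov}
\|q\|_{L^\infty(I)}\le (N+1)\|q\|_{0,I}\quad\forall q\in\Pol_N(I),\qquad
|q|_{1,T}\lesssim N^2h_T^{-1}\|q\|_{0,T}\quad\forall q\in\Pol_N(T).
\end{equation}

\section{The model problem and the discrete spaces}\label{sec:spaces}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope and let $f\in L^2(\Omega)$. We look for $u\in H^1_0(\Omega)$ such that
\begin{equation}\label{model}
a(u,v):=(\nabla u,\nabla v)_{0,\Omega}=(f,v)_{0,\Omega}\qquad\forall v\in H^1_0(\Omega).
\end{equation}

\subsection{The mesh and the main result}
A mesh is a partition of $\overline\Omega$ into finitely many \emph{cells}. A $k$-cell is a relatively open polytope of dimension $k$. Its relative boundary is the union of the closures of some $(k-1)$-cells, called its \emph{facets}. The $d$-cells are the \emph{elements} and form the set $\T$. The $(d-1)$-cells are the \emph{faces}. We write $\sigma\preceq\tau$ if $\sigma\subset\overline\tau$, and we denote by $\omega_\sigma$ the union of the closed elements that contain $\sigma$. The diameter of $E\in\T$ is $h_E$. Throughout, we assume:
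\begin{itemize}
\item[(\textbf{M})] There is $\rho>0$ such that every cell $\sigma$ of positive dimension is star-shaped with respect to a ball in its affine hull, with centre $x_\sigma$ and radius at least $\rho h_E$ for all elements $E\succeq\sigma$.
\end{itemize}
For a vertex we set $x_\sigma=\sigma$.

A \emph{chain} is a sequence of cells, each a facet of the next. The chains $(\sigma_0,\dots,\sigma_k)$ that lead from a vertex to a given cell $\sigma_k\preceq E$ define simplices with vertices $x_{\sigma_0},\dots,x_{\sigma_k}$. These simplices triangulate $\sigma_k$. By (\textbf{M}) their volume is at least $(\rho h_E)^k/k!$, so they are shape regular. In particular,
\[
n:=\max_{E\in\T}\#\{\sigma:\sigma\preceq E\}\lesssim1 .
\]
Every element occupies a solid angle $\gtrsim1$ at each point of its closure, so $\omega_\sigma$ contains $\lesssim1$ elements. Elements that share a face have comparable diameters.

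The mesh-scaled $H^1$ norm is
\[
\|v\|_{*,E}^2=|v|_{1,E}^2+h_E^{-2}\|v\|_{0,E}^2,\qquad \|v\|_*^2=\sum_{E\in\T}\|v\|_{*,E}^2 .
\]

\begin{thm}\label{thm:main}
Under assumption (\textbf{M}), there are spaces $W_1\subset W_2\subset\dots\subset H^1_0(\Omega)$ and, for each $p$, a basis $\{\varphi_i\}$ of $W_p$ with the following properties. Each $\varphi_i$ is attached to a cell $\sigma$ and supported in $\omega_\sigma$. Moreover:
\begin{itemize}
\item[(a)] $(\varphi_i,\varphi_j)_{0,\Omega}=\delta_{ij}$.
\item[(b)] Distinct functions attached to the same cell are $a$-orthogonal. The diagonal $\D$ of the stiffness matrix $\A=(a(\varphi_j,\varphi_i))$ satisfies
\begin{equation}\label{diag}
\cc^T\D\cc\approx\Big\|\sum_ic_i\varphi_i\Big\|_*^2\qquad\forall\cc .
\end{equation}
\item[(c)] $W_p$ contains every $v\in H^1_0(\Omega)$ that is a polynomial of degree at most $p$ on each element. If $\overline E\cap\partial\Omega=\emptyset$, then $\Pol_p(E)\subset W_p|_E$.
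\item[(d)] $\dim W_p\le\#\T\,\big(\dim\Pol_p(\mathbb R^d)+Cp^{d-1}\log(2p)\big)$. At most $Cp^{d-1}\log(2p)$ basis functions have nonzero trace on any given face.
\item[(e)] $|w|_{1,E}\lesssim p^2h_E^{-1}\|w\|_{0,E}$ for all $w\in W_p$ and $E\in\T$.
\end{itemize}
\end{thm}

The proof is given in Section \ref{sub:basis}, after some technical lemmata.

\begin{remark}
The standard VEM has $\dim\Pol_{p-2}(\mathbb R^d)$ internal unknowns per element. Hence (d) exceeds its dimension by a factor of at most $1+O(p^{-1}\log p)$ as $p\to\infty$. Some change of space is unavoidable. For $p=1$ on triangles, the only functions of the standard space that are supported in a patch are multiples of the hat functions, and these are not orthogonal.
\end{remark}

\begin{remark}
Let $h_{\min}=\min_Eh_E$. By \eqref{diag} and the Poincar\'e inequality, $\D^{-1}\A$ has condition number $\lesssim h_{\min}^{-2}$, independently of $p$. By (a) and (e), the leapfrog Galerkin scheme for the wave equation needs no linear solves and is stable for $\Delta t\le c\,h_{\min}/p^2$.
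\end{remark}

\subsection{A one-dimensional projector}
Let $\varpi$ be a polynomial with $\frac12\le\varpi\le1$ on $I$, and let $(\cdot,\cdot)_\varpi$ be the $L^2(I)$ inner product with weight $\varpi$. For an even integer $m\ge2$, and with $T_m$ the Chebyshev polynomial, we set
\[
\zeta_m(t)=\frac{1-T_m(1-2t)}2,\qquad f_m(t)=\frac{\zeta_m(t)}{m^2t}.
\]
If $t=\sin^2\theta$, then $\zeta_m(t)=\sin^2(m\theta)$. Hence, on $I$,
\begin{equation}\label{fejer}
f_m\in\Pol_{m-1},\quad f_m(0)=1,\quad f_m(1)=0,\quad 0\le\zeta_m\le1,\quad 0\le f_m\le\min\Big\{1,\frac2{1+m^2t}\Big\}.
\end{equation}
We put $m_j=2\cdot8^j$ and $\mu_j=m_j^2$ for $j\ge0$.

\begin{lem}\label{lem:kernel}
For every $j\ge0$ there is $\kappa_j\in\Pol_{m_{j+1}}(I)$ with $\kappa_j(1)=0$ such that
\begin{align}
&(\kappa_j,q)_\varpi=q(0)\qquad\forall q\in\Pol_{m_j}(I),\label{k1}\\
&16\mu_j\le\|\kappa_j\|_\varpi^2=\kappa_j(0)\le32\mu_j,\label{k2}\\
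&\|(1+\mu_jt)^2\kappa_j\|_{0}\lesssim m_j .\label{k3}
\end{align}
\end{lem}
\begin{proof}
Let $m=m_j$. Let $\mathcal K\in\Pol_{4m-1}$ satisfy $(\mathcal K,q)_\varpi=q(0)$ for all $q\in\Pol_{4m-1}$. Then
\[
\|\mathcal K\|_\varpi^2=\mathcal K(0)=\max_{q\in\Pol_{4m-1}\setminus\{0\}}\frac{q(0)^2}{\|q\|_\varpi^2}.
\]
For $\varpi=1$, a Legendre expansion gives the value $(4m)^2$. So in general $16m^2\le\mathcal K(0)\le32m^2$. We define
\[
\kappa_j=\mathcal K\chi,\qquad \chi=f_m^2\,(1+\eta\,\zeta_m),
\]
where $\eta\ge0$ is chosen so that $\|\kappa_j\|_\varpi=\|\mathcal K\|_\varpi$. Such an $\eta$ exists, because the left-hand side does not exceed the right-hand side for $\eta=0$ and tends to infinity with $\eta$.

We have $\chi\in\Pol_{3m-2}$, $\chi(0)=1$ and $\chi(1)=0$. Therefore $\kappa_j\in\Pol_{7m-3}$, $\kappa_j(1)=0$, and \eqref{k2} holds. For $q\in\Pol_m$ we get $(\kappa_j,q)_\varpi=(\mathcal K,\chi q)_\varpi=q(0)$, which is \eqref{k1}.

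It remains to bound $\eta$. The polynomial $g=\mathcal Kf_m^2\zeta_m$ satisfies $g'(0)=m^2\mathcal K(0)\ge16m^4$. By \eqref{markov}, $|g'(0)|\lesssim m^3\|g\|_0$, and so $\|g\|_\varpi\gtrsim m$. Since $\eta|g|\le|\kappa_j|$ on $I$, it follows from \eqref{k2} that $\eta\lesssim1$. Now \eqref{fejer} gives $(1+m^2t)^2|\kappa_j|\lesssim|\mathcal K|$, whence \eqref{k3}.
\end{proof}

Set $\kappa_j=0$ for $j<0$ and $\psi_j=\kappa_j-\kappa_{j-1}$. By \eqref{k1} and \eqref{k2}, $(\kappa_i,\kappa_j)_\varpi=\kappa_i(0)$ whenever $i\le j$. Consequently,
\begin{equation}\label{psi}
(\psi_i,\psi_j)_\varpi=0\quad(i\neq j),\qquad \|\psi_j\|_\varpi^2=\psi_j(0)\approx\mu_j .
\end{equation}
Let $Q$ be the $\varpi$-orthogonal projector onto the closed span of the $\psi_j$, that is,
\[
Qu=\sum_{j\ge0}\frac{(u,\psi_j)_\varpi}{\psi_j(0)}\,\psi_j .
\]
For $p\ge1$, let $J=J(p)$ be the least index with $m_J\ge p$. Then $m_J\le8p$ and $J+1\lesssim\log(2p)$. We set
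\[
Y_p=\operatorname{span}\{\psi_0,\dots,\psi_J\}\subset\Pol_{64p}(I).
\]

\begin{lem}\label{lem:Q}
The projector $Q$ maps $\Pol_p(I)$ into $Y_p$. Moreover, for all $u\in H^1(I)$,
\[
\|Qu\|_{1}\lesssim\|u\|_{1},\qquad (Qu)(0)=u(0),\qquad (Qu)(1)=0 .
\]
\end{lem}
\begin{proof}
Let $u\in\Pol_p$ and $d_j=(u,\psi_j)_\varpi$. By \eqref{k1}, $d_j=0$ for $j>J$. Thus $Qu\in Y_p$, $(Qu)(1)=0$, and
\[
(Qu)(0)=\sum_{j\le J}d_j=(u,\kappa_J)_\varpi=u(0).
\]
By density, it suffices to prove the $H^1$ bound for polynomials. We use Schur's test twice, in the following form. If $|(g_i,g_j)_0|\lesssim8^{-|i-j|}$, then $\sum_j(v,g_j)_0^2\lesssim\|v\|_0^2$ and $\|\sum_j\alpha_jg_j\|_0^2\lesssim\sum_j\alpha_j^2$.

For $j\ge1$, let $\Psi_j(t)=\int_t^1\psi_j\varpi$. By \eqref{k1}, $\Psi_j(0)=0$, so $d_j=(u',\Psi_j)_0$. The Cauchy--Schwarz inequality and \eqref{k3} give
\[
|\Psi_j(t)|\lesssim m_j\Big(\int_t^\infty(1+\mu_jr)^{-4}\,dr\Big)^{1/2}\lesssim(1+\mu_jt)^{-3/2}.
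\]
Hence, for $1\le i\le j$, we have $|(m_i\Psi_i,m_j\Psi_j)_0|\lesssim m_im_j/\mu_j=8^{i-j}$. Since $|d_0|\lesssim\|u\|_0$, we obtain
\begin{equation}\label{analysis}
\sum_{j\ge0}\mu_jd_j^2\lesssim\|u\|_1^2 .
\end{equation}

Next, let $0\le i\le j$. By \eqref{markov} and \eqref{psi}, $|\psi_i'(0)|\lesssim m_i^4$ and $\|\psi_i''\|_0\lesssim m_i^5$. An integration by parts yields
\[
|(\psi_i',\psi_j')_0|\le|\psi_i'(0)|\,\psi_j(0)+\|\psi_i''\|_0\|\psi_j\|_0\lesssim m_i^4m_j^2 .
\]
So the functions $g_j=\psi_j'/(m_j\psi_j(0))$ satisfy $|(g_i,g_j)_0|\lesssim m_i/m_j=8^{i-j}$. Therefore
\begin{equation}\label{synthesis}
\|(Qu)'\|_0^2=\Big\|\sum_jm_jd_j\,g_j\Big\|_0^2\lesssim\sum_j\mu_jd_j^2 .
\end{equation}
The claim follows from \eqref{analysis}, \eqref{synthesis} and $\|Qu\|_\varpi\le\|u\|_\varpi$.
\end{proof}

\subsection{Orthogonal projectors attached to the cells}
Let $\vartheta=1/(2d)$. For a $k$-cell $\tau$ with $k\ge1$, we define
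\[
\Phi_\tau(y,t)=y+\vartheta t\,(x_\tau-y),\qquad y\in\partial\tau,\ t\in I .
\]
The sets $\Phi_\tau(F\times I)$, where $F$ runs over the facets of $\tau$, are disjoint and form the \emph{collar} of $\tau$. The remaining part is the \emph{core}, a copy of $\tau$ scaled by $1-\vartheta$.

On $F\times I$, the Jacobian determinant of $\Phi_\tau$ is a constant multiple of
\[
\varpi_k(t)=(1-\vartheta t)^{k-1}\in[\tfrac12,1].
\]
If lengths are scaled so that $h_E=1$ for some $E\succeq\tau$, then (\textbf{M}) bounds the derivative of $\Phi_\tau$ and that of its inverse. We write $Q_k$ and $Y_{p,k}$ for the projector and the space associated with the weight $\varpi_k$.

We now define operators $P^\tau_\sigma$ on $L^2(\tau)$, for all pairs of cells, by induction on $k=\dim\tau$. If $\tau$ is a vertex, then $L^2(\tau)=\mathbb R$, and we set $P^\tau_\tau=\Id$ and $P^\tau_\sigma=0$ for $\sigma\ne\tau$. If $k\ge1$ and $\sigma\neq\tau$, then $P^\tau_\sigma u$ is zero in the core, and
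\begin{equation}\label{rec}
(P^\tau_\sigma u)\circ\Phi_\tau=(P^F_\sigma\otimes Q_k)(u\circ\Phi_\tau)\qquad\text{on }F\times I,\ \text{for every facet }F\text{ of }\tau .
\end{equation}
Finally, $P^\tau_\tau=\Id-\sum_{\sigma\ne\tau}P^\tau_\sigma$. By induction, $P^\tau_\sigma=0$ unless $\sigma\preceq\tau$. The global operators are given by $(P_\sigma u)|_E=P^E_\sigma(u|_E)$.

\begin{lem}\label{lem:P}
On every element, the $P_\sigma$ are mutually orthogonal $L^2$-orthogonal projectors whose sum is the identity. If $u\in H^1(\Omega)$, then $P_\sigma u\in H^1(\Omega)$, its trace on a face $F$ is $P^F_\sigma(u|_F)$, and
\begin{equation}\label{stab}
\|P_\sigma u\|_{*,E}\lesssim|P_\sigma u|_{1,E}\lesssim\|u\|_{*,E}\qquad\forall E\in\T .
\end{equation}
In particular, $P_\sigma u\in H^1_0(\Omega)$ if $u\in H^1_0(\Omega)$ or if $\sigma\not\subset\partial\Omega$.
\end{lem}
\begin{proof}
Up to constant factors in the norms, $L^2(\tau)$ is the orthogonal sum of $L^2(\text{core})$ and of the spaces $L^2(F)\otimes L^2_{\varpi_k}(I)$. The first assertion therefore follows from \eqref{rec} by induction. We note that $\sum_{\sigma\ne\tau}P^\tau_\sigma$ acts in the collar as $\Id\otimes Q_k$.

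Let $h_E=1$ and $\tau\preceq E$. We prove by induction on $k\ge1$ that $P^\tau_\sigma$ is bounded on $H^1(\tau)$, and that
\begin{equation}\label{trace}
(P^\tau_\sigma u)|_F=P^F_\sigma(u|_F)\qquad\text{for every facet $F$ of $\tau$}.
\end{equation}
Let $\sigma\ne\tau$. On $F\times I$ put $U=u\circ\Phi_\tau$ and $V=(P^F_\sigma\otimes Q_k)U$. Lemma \ref{lem:Q} and the $L^2$ bound of $P^F_\sigma$ give
\[
\|\partial_tV\|_0\lesssim\|U\|_0+\|\partial_tU\|_0,\qquad V(\cdot,0)=P^F_\sigma U(\cdot,0),\qquad V(\cdot,1)=0 .
\]
If $k\ge2$, the induction hypothesis and the $L^2$ bound of $Q_k$ give
\[
\|\nabla_yV\|_0\lesssim\|U\|_0+\|\nabla_yU\|_0 .
\]
Moreover, for a facet $G$ of $F$, the trace of $V$ on $G\times I$ is $(P^G_\sigma\otimes Q_k)(U|_{G\times I})$. This expression does not depend on the facet $F$ from which $G$ is approached.

Thus the pieces of $P^\tau_\sigma u$ match across all the interfaces inside $\tau$, including the boundary of the core. This proves the bound and \eqref{trace} for $\sigma\ne\tau$. Summing over these $\sigma$, we find that $P^\tau_\tau$ is bounded and that $P^\tau_\tau u$ has zero trace, which is \eqref{trace} for $\sigma=\tau$.

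By \eqref{trace}, the traces of $P_\sigma u$ match across the faces. They vanish on every face whose closure does not contain $\sigma$. Finally, $P^E_\sigma u$ vanishes on $\partial E$ if $\sigma=E$, and in the core otherwise. The first inequality in \eqref{stab} is thus a Poincar\'e--Friedrichs inequality.
\end{proof}

\subsection{The spaces and their bases}\label{sub:basis}
Let $\sigma$ be a $k$-cell, and let $\mathcal C(\sigma)$ be the set of chains $\xi=(\sigma_k,\dots,\sigma_d)$ with $\sigma_k=\sigma$. It has $\lesssim1$ members. For each of them we define $\Phi_\xi:\sigma\times I^{d-k}\to\sigma_d$ by
\[
\Phi_\xi(y,t_{k+1},\dots,t_d)=\Phi_{\sigma_d}\big(\cdots\Phi_{\sigma_{k+1}}(y,t_{k+1})\cdots,t_d\big).
\]
For $k=d$ this is the identity. We call $B_\xi$ the image of $\Phi_\xi$. The sets $B_\xi$, $\xi\in\mathcal C(\sigma)$, are disjoint. Iterating \eqref{rec}, we see that $P_\sigma u$ vanishes outside their union and that
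\begin{equation}\label{tensor}
(P_\sigma u)\circ\Phi_\xi=(P^\sigma_\sigma\otimes Q_{k+1}\otimes\dots\otimes Q_d)(u\circ\Phi_\xi).
\end{equation}

Let $Z_p(\sigma)=P^\sigma_\sigma\Pol_p(\sigma)$. We define $W_p(\sigma)$ as the space of all $w\in H^1_0(\Omega)$ that vanish outside $\bigcup_{\xi\in\mathcal C(\sigma)}B_\xi$ and satisfy
\begin{equation}\label{Wsigma}
w\circ\Phi_\xi\in Z_p(\sigma)\otimes Y_{p,k+1}\otimes\dots\otimes Y_{p,d}\qquad\forall\xi\in\mathcal C(\sigma).
\end{equation}
By \eqref{tensor}, $P_\sigma w=w$ for such $w$. Hence the sum
\[
W_p=\bigoplus_\sigma W_p(\sigma)
\]
is $L^2$-orthogonal on every element. Both $W_p(\sigma)$ and $W_p$ increase with $p$.

In each $W_p(\sigma)$ we choose an $L^2$-orthonormal basis of solutions to the local eigenvalue problem
\begin{equation}\label{eig}
a(\varphi,w)=\lambda\,(\varphi,w)_{0,\Omega}\qquad\forall w\in W_p(\sigma).
\end{equation}
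The union of these bases is the basis $\{\varphi_i\}$.

\begin{lem}\label{lem:poly}
Let $v\in H^1(\Omega)$ be a polynomial of degree at most $p$ on each $B_\xi$, $\xi\in\mathcal C(\sigma)$. If $v\in H^1_0(\Omega)$ or $\sigma\not\subset\partial\Omega$, then $P_\sigma v\in W_p(\sigma)$.
\end{lem}
\begin{proof}
The map $\Phi_\xi$ is affine in $y$ and in each $t_i$ separately. Therefore $v\circ\Phi_\xi$ belongs to $\Pol_p(\sigma)\otimes\Pol_p(I)^{\otimes(d-k)}$. It suffices to apply \eqref{tensor} and Lemmata \ref{lem:Q} and \ref{lem:P}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The support property, (a) and the first part of (b) hold by construction. If $w=\sum_ic_i\varphi_i$, then $\cc^T\D\cc=\sum_\sigma|P_\sigma w|_1^2$. On each element, at most $n$ of the $P_\sigma w$ are nonzero and their sum is $w$. So \eqref{stab} implies \eqref{diag}.

The first part of (c) follows from Lemma \ref{lem:poly} and $v=\sum_\sigma P_\sigma v$. For the second part, let $q\in\Pol_p(\mathbb R^d)$. Then $\sum_{\sigma\preceq E}P_\sigma q$ belongs to $W_p$ and equals $q$ on $E$.

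By \eqref{Wsigma}, $\dim W_p(E)\le\dim\Pol_p(\mathbb R^d)$ for an element $E$. For a $k$-cell with $k<d$,
\begin{equation}\label{count}
\dim W_p(\sigma)\lesssim p^k(J+1)^{d-k}\lesssim p^{d-1}\log(2p).
\end{equation}
By Lemma \ref{lem:P}, only functions attached to cells $\sigma\preceq F$ can have nonzero trace on a face $F$. This proves (d).

For (e), let $h_E=1$ and $\sigma\preceq E$. If $\sigma$ is not a vertex, a function $z\in Z_p(\sigma)$ is a polynomial of degree $p$ in the core of $\sigma$. Over each facet $F$ of $\sigma$, we have $z\circ\Phi_\sigma\in\Pol_p(F)\otimes\Pol_{64p}(I)$. The core and the facets are unions of shape regular simplices, so \eqref{markov} gives $|z|_{1,\sigma}\lesssim p^2\|z\|_{0,\sigma}$. The same estimate holds in $Y_{p,i}$. By \eqref{Wsigma}, (e) then holds in $W_p(\sigma)$. For a general $w\in W_p$, orthogonality on $E$ gives
\[
|w|_{1,E}^2\le n\sum_\sigma|P_\sigma w|_{1,E}^2\lesssim p^4\sum_\sigma\|P_\sigma w\|_{0,E}^2=p^4\|w\|_{0,E}^2 .\qedhere
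\]
\end{proof}

\begin{remark}[Computability]
Each $\kappa_j$ is obtained from one linear system and one quadratic equation. Conformity in \eqref{Wsigma} amounts to finitely many linear conditions, and \eqref{eig} has size $O(p^d)$. Up to a null set, $\Omega$ is the disjoint union of the pieces $\Phi_\xi(\text{core}(\sigma)\times I^{d-k})$, where the core of a vertex is the vertex itself. On each piece, all the functions of $W_p$ are polynomials in $(y,t)$. The entries of $\A$ are therefore sums of integrals of polynomials times integer powers of the factors $1-\vartheta t_i$, and are available in closed form.
\end{remark}

\subsection{Error estimates}
Let $u_p\in W_p$ be the Galerkin approximation of \eqref{model}.

\begin{thm}\label{thm:error}
Let $d\in\{2,3\}$ and let the mesh be quasi-uniform with size $h$. If $d=3$, assume that each face on $\partial\Omega$ has exactly three edges. If $u\in H^s(\Omega)$ for an integer $s\ge2$, and $p\ge s-1$, then
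\[
|u-u_p|_1\lesssim(h/p)^{s-1}\|u\|_{s}.
\]
The constant also depends on $s$ and on the quasi-uniformity.
\end{thm}
\begin{proof}
We use the following result \cite[Theorem B.4]{MS}. For these $d$, $s$ and $p$, on a shape regular simplicial mesh there is a continuous interpolant $\mathcal Iu$ of degree $p$ that preserves homogeneous boundary values and satisfies, on each simplex $T$,
\[
h_T^{-1}\|u-\mathcal Iu\|_{0,T}+|u-\mathcal Iu|_{1,T}\lesssim(h_T/p)^{s-1}|u|_{s,T}.
\]

If $\sigma\not\subset\partial\Omega$, we take a regular simplex $T_\sigma\supset\omega_\sigma$ of diameter $\approx h$. We let $v_\sigma\in\Pol_p(\mathbb R^d)$ be the interpolant on $T_\sigma$ of a fixed $H^s(\mathbb R^d)$ extension of $u$. The simplices $T_\sigma$ have bounded overlap.

For the other cells, we build a shape regular simplicial submesh. We keep the cells on $\partial\Omega$, which are simplices, and we cone every other cell from its centre, in order of increasing dimension. Suppose that $\xi$ starts on $\partial\Omega$, and let $\sigma_l$ be its last cell on $\partial\Omega$. Then $B_\xi$ lies in the convex hull of $\sigma_l,x_{\sigma_{l+1}},\dots,x_{\sigma_d}$, which is a simplex of the submesh. For all $\sigma\subset\partial\Omega$ we take $v_\sigma=\mathcal Iu$, the interpolant on the submesh.

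By Lemma \ref{lem:poly}, $w=\sum_\sigma P_\sigma v_\sigma$ belongs to $W_p$. Since $u-w=\sum_\sigma P_\sigma(u-v_\sigma)$, estimate \eqref{stab} yields
\[
|u-u_p|_1^2\le|u-w|_1^2\lesssim\sum_\sigma\sum_{E\succeq\sigma}\|u-v_\sigma\|_{*,E}^2\lesssim(h/p)^{2s-2}\|u\|_s^2 .\qedhere
\]
\end{proof}

\section{Multigrid algorithm with pointwise smoothers}\label{sec:alg}
Let $1=p_0<p_1<\dots<p_L=p$ be any sequence of degrees. Level $\ell$ uses the space $W_{p_\ell}$, with the basis of Theorem \ref{thm:main} and the stiffness matrix $\A_\ell$. The coarsest problem has $O(\#\T)$ unknowns. The spaces are nested, so the prolongation is the natural injection. Its matrix $\mathbf I_\ell$ is block diagonal with respect to the cells.

We number the unknowns of each cell consecutively. With $\mathbf L_\ell$ the strictly lower triangular part of $\A_\ell$, the smoother is
\begin{equation}\label{smoother}
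\B_\ell=n\D_\ell\quad\text{(damped Jacobi)}\qquad\text{or}\qquad\B_\ell=\D_\ell+\mathbf L_\ell\quad\text{(Gauss--Seidel)}.
\end{equation}
As in \cite{AMV}, we use post-smoothing only. Let $m\ge1$ be the number of smoothing steps, and let $\gamma=1$ for the V-cycle and $\gamma=2$ for the W-cycle. One iteration $\texttt{MG}(\ell,\mathbf g,\z)$ for the system $\A_\ell\z=\mathbf g$ returns $\A_0^{-1}\mathbf g$ if $\ell=0$. For $\ell\ge1$ it consists of two steps.
\begin{enumerate}
\item \emph{Coarse correction.} Set $\mathbf r=\mathbf I_\ell^T(\mathbf g-\A_\ell\z)$ and $\mathbf e=\mathbf 0$. Repeat $\gamma$ times $\mathbf e\leftarrow\texttt{MG}(\ell-1,\mathbf r,\mathbf e)$. Then update $\z\leftarrow\z+\mathbf I_\ell\mathbf e$.
\item \emph{Post-smoothing.} Repeat $m$ times $\z\leftarrow\z+\B_\ell^{-1}(\mathbf g-\A_\ell\z)$.
\end{enumerate}
From now on we identify functions with their coefficient vectors. Let $\Pi_\ell$ be the $a$-orthogonal projector onto $W_{p_\ell}$, and let $G_\ell=\Id-\B_\ell^{-1}\A_\ell$. The error propagators are
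\begin{equation}\label{prop}
\mathbb E_0=0,\qquad\mathbb E_\ell=G_\ell^m\big(\Id-\Pi_{\ell-1}+\mathbb E_{\ell-1}^\gamma\Pi_{\ell-1}\big).
\end{equation}

\section{Convergence analysis of the multigrid algorithm}\label{sec:conv}
Operator norms and adjoints refer to the inner product $a(\cdot,\cdot)$. We drop the level index where possible, and we write $\|v\|_\D^2=v^T\D v$.

\subsection{Smoothing property}
\begin{lem}\label{lem:smooth}
Let $w=Gv$ or $w=G^*v$. Then
\[
\|\A v\|_{\D^{-1}}^2+\|\A w\|_{\D^{-1}}^2\le5n^2\,\big(|v|_1^2-|w|_1^2\big).
\]
\end{lem}
\begin{proof}
For any $y$ and $z$, the Cauchy--Schwarz inequality gives
\[
\sum_{\sigma,\sigma'}|a(P_\sigma y,P_{\sigma'}z)|\le\sum_{E\in\T}\Big(\sum_{\sigma\preceq E}|P_\sigma y|_{1,E}\Big)\Big(\sum_{\sigma'\preceq E}|P_{\sigma'}z|_{1,E}\Big)\le n\|y\|_\D\|z\|_\D .
\]
The diagonal blocks of $\A$ are diagonal matrices, so $\D+\mathbf L$ consists of whole blocks of $\A$. Hence, for both choices in \eqref{smoother}, $|y^T\A z|$ and $|y^T\B z|$ are at most $n\|y\|_\D\|z\|_\D$, and $\B+\B^T-\A\ge\D$.

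Let $w=Gv=v-z$, where $\B z=\A v$. Then
\[
|v|_1^2-|w|_1^2=z^T(\B+\B^T-\A)z\ge\|z\|_\D^2 .
\]
On the other hand, $\|\A v\|_{\D^{-1}}\le n\|z\|_\D$ and $\|\A w\|_{\D^{-1}}=\|(\B-\A)z\|_{\D^{-1}}\le2n\|z\|_\D$. For $G^*$ we replace $\B$ by $\B^T$.
\end{proof}

\subsection{Convergence of the two-level algorithm}
\begin{lem}\label{lem:coarse}
For every $v\in H^1_0(\Omega)$ there is $v_1\in W_1$ with $\|v-v_1\|_*\lesssim|v|_1$.
\end{lem}
\begin{proof}
Let $\bar v_\sigma$ be the mean value of $v$ on $\omega_\sigma$ if $\sigma\not\subset\partial\Omega$, and zero otherwise. By Lemma \ref{lem:poly}, $v_1=\sum_\sigma P_\sigma\bar v_\sigma$ belongs to $W_1$. By \eqref{stab},
\[
\|v-v_1\|_*^2\lesssim\sum_\sigma\sum_{E\succeq\sigma}\|v-\bar v_\sigma\|_{*,E}^2 .
\]
If $\sigma\not\subset\partial\Omega$, the $\lesssim1$ elements of $\omega_\sigma$ are connected through faces. The Poincar\'e and trace inequalities on these elements bound the inner sum by $C|v|_{1,\omega_\sigma}^2$. If $\sigma\subset\partial\Omega$, then $\operatorname{dist}(\cdot,\partial\Omega)\le h_E$ on each $E\succeq\sigma$. The sum of these terms is bounded by Hardy's inequality $\|v/\operatorname{dist}(\cdot,\partial\Omega)\|_0\lesssim|v|_1$, see \cite{Gri}.
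\end{proof}

\begin{thm}\label{thm:two}
Let $L=1$. For every $m\ge1$ we have $\|\mathbb E_1\|^2\le1-c$, where $c>0$ is independent of $p$ and of the mesh size.
\end{thm}
\begin{proof}
Let $v\in W_p$ and $e=v-\Pi_0v$. Let $e_1\in W_1$ be the approximation of $e$ given by Lemma \ref{lem:coarse}. By \eqref{diag},
\[
|e|_1^2=a(e,e-e_1)\le\|\A e\|_{\D^{-1}}\|e-e_1\|_\D\lesssim\|\A e\|_{\D^{-1}}|e|_1 .
\]
Lemma \ref{lem:smooth} then gives $|e|_1^2\lesssim|e|_1^2-|Ge|_1^2$. We conclude by using $\|G\|\le1$ and $|e|_1\le|v|_1$.
\end{proof}

\subsection{Convergence of the multilevel algorithm}
We introduce the duality constant
\[
\Theta=\sup\big\{\|e\|_*/|e|_1:\ e\in H^1_0(\Omega)\setminus\{0\},\ a(e,w)=0\ \ \forall w\in W_1\big\}.
\]
It does not depend on $p$, and $1\le\Theta\lesssim h_{\min}^{-1}$. Suppose that $\Omega$ is convex and that the mesh is as in Theorem \ref{thm:error}. Then the Aubin--Nitsche argument, with $s=2$ and $p=1$, bounds $\Theta$ independently of $h$.

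\begin{thm}\label{thm:multi}
For every sequence of degrees, every $m\ge1$ and $\gamma\in\{1,2\}$,
\[
\|\mathbb E_L\|^2\le1-\frac1{1+C\Theta^2}.
\]
\end{thm}
\begin{proof}
We follow the classical argument of Braess and Hackbusch \cite{BH}. Let $v\in W_{p_\ell}$, $w=(G_\ell^*)^mv$ and $e=w-\Pi_{\ell-1}w$. Since $e$ is $a$-orthogonal to $W_1$, \eqref{diag} gives $\|e\|_\D\lesssim\Theta|e|_1$. Hence
\[
|e|_1^2=a(w,e)\lesssim\Theta\,\|\A w\|_{\D^{-1}}|e|_1 .
\]
We apply Lemma \ref{lem:smooth} to the last smoothing step and use $\|G_\ell^*\|\le1$ for the previous ones. This yields
\[
|e|_1^2\le C_*\big(|v|_1^2-|w|_1^2\big),\qquad C_*=C\Theta^2 .
\]
Let $\delta^2=C_*/(1+C_*)$, and assume by induction that $\|\mathbb E_{\ell-1}\|\le\delta$. Taking adjoints in \eqref{prop}, we get
\[
|\mathbb E_\ell^*v|_1^2\le|e|_1^2+\delta^2|\Pi_{\ell-1}w|_1^2=(1-\delta^2)|e|_1^2+\delta^2|w|_1^2\le\delta^2|v|_1^2,
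\]
because $(1-\delta^2)C_*=\delta^2$.
\end{proof}

\section{The optimal number of functions per face}\label{sec:sharp}
Let $K\ge1$. We call a basis $\{\varphi_i\}$ of a finite-dimensional space $W\subset H^1_0(\Omega)$ \emph{$K$-diagonal} if there are numbers $\nu_i>0$ such that, for all nonzero $w=\sum_ic_i\varphi_i$,
\begin{equation}\label{Kdiag}
K^{-1}\le\frac{\|w\|_0^2}{\sum_ic_i^2}\le K,\qquad K^{-1}\le\frac{\|w\|_*^2}{\sum_i\nu_i^2c_i^2}\le K .
\end{equation}
Neither exact orthogonality nor locality is required. We denote by $N_F$ the number of basis functions with nonzero trace on the face $F$.

\begin{thm}\label{thm:sharp}
\begin{itemize}
\item[(i)] Let $R$ be an integer with $1\le R\le J(p)+1$. There is a space with a locally supported basis that satisfies (a), (c) and (e) of Theorem \ref{thm:main}, has $N_F\lesssim Rp^{d-1}$ for all faces, and is $K$-diagonal with $K\lesssim p^{2/R}$.
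\item[(ii)] Let the mesh be simplicial, let $F$ be an interior face, and let $p\ge C$. Assume that $W$ contains all continuous piecewise polynomials of degree $p$ that vanish on $\partial\Omega$. Then every $K$-diagonal basis of $W$ satisfies
\[
N_F\gtrsim\frac{p^{d-1}\log p}{\log(2K)} .
\]
In particular, $N_F\le Rp^{d-1}$ implies $K\ge\frac12\,p^{c/R}$.
\end{itemize}
\end{thm}

The lower bound comes from polynomial boundary layers of every width between $p^{-2}$ and $p^{-1}$. We construct them first.

\begin{lem}\label{lem:layers}
In the setting of Theorem \ref{thm:sharp}(ii), let $\operatorname{diam}F=1$. Let $m$ be an even integer with $\sqrt p\le m\le p/2$, and let $\mu=m^2$. There is a subspace $X_\mu\subset W$ with $\dim X_\mu\gtrsim p^{d-1}$ such that
\begin{equation}\label{layer}
\mu\|w\|_{0,\Omega}^2+\mu^{-1}\|w\|_*^2\lesssim\|w\|_{0,F}^2\qquad\forall w\in X_\mu .
\end{equation}
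\end{lem}
\begin{proof}
Let $N=\lfloor p/2\rfloor$. We first find a subspace $\mathcal G\subset\Pol_N(F)\cap H^1_0(F)$ with
\begin{equation}\label{bern}
\dim\mathcal G\gtrsim p^{d-1},\qquad|g|_{1,F}\lesssim p\,\|g\|_{0,F}\quad\forall g\in\mathcal G .
\end{equation}
By an affine map, we may assume that $F$ is a fixed simplex in $[-\frac12,\frac12]^{d-1}$. Let $\beta$ be the product of its barycentric coordinates, and let $r=\lfloor(N-d)/(d-1)\rfloor\approx p$. Consider the polynomials $q$ of degree at most $r$ in each variable. Let $\|q\|_\diamond$ be the $L^2((0,\pi)^{d-1})$ norm of $q(\cos\theta_1,\dots,\cos\theta_{d-1})$. Then $\|q\|_{0,F}\le\|q\|_\diamond$, and a cosine expansion shows that $|q|_{1,F}\lesssim r\|q\|_\diamond$.

The quadratic form $q\mapsto\|\beta q\|_{0,F}^2$ has eigenvalues in $[0,1]$ with respect to $\|\cdot\|_\diamond$. The normalized tensor products of Chebyshev polynomials form an orthonormal basis for this norm. On each of them the form is at least a constant $c_0>0$. Indeed, $\beta$ is bounded below on a fixed box in $F$, and $\inf_j\int_{I'}T_j^2>0$ for every interval $I'\subset[-1,1]$ by the Riemann--Lebesgue lemma.

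The mean of the eigenvalues is thus at least $c_0$. Hence a fraction at least $c_0/2$ of them is at least $c_0/2$. Multiplying the span of the corresponding eigenvectors by $\beta$, we obtain a space $\mathcal G$ that satisfies \eqref{bern}.

Now let $x_\pm$ be the vertices opposite to $F$ in the two adjacent simplices. For $g\in\mathcal G$ we define
\[
w\big((1-t)y+tx_\pm\big)=g(y)\,(1-t)^Nf_m(t),\qquad y\in F,\ t\in I,
\]
and $w=0$ elsewhere. On each of the two simplices, $w$ is a polynomial of degree at most $N+m-1\le p$. It equals $g$ on $F$ and vanishes on the other faces. Therefore $w\in W$.

By \eqref{fejer} and \eqref{markov}, $\|f_m\|_0^2\lesssim\mu^{-1}$ and $\|f_m'\|_0^2\lesssim\mu$. The chain rule, \eqref{bern} and $\mu\ge p$ give
\[
\|w\|_0^2\lesssim\mu^{-1}\|g\|_{0,F}^2,\qquad
|w|_1^2\lesssim\mu^{-1}|g|_{1,F}^2+(N^2\mu^{-1}+\mu)\|g\|_{0,F}^2\lesssim\mu\|g\|_{0,F}^2 .
\]
These functions $w$ form the space $X_\mu$.
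\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Let $b=\lceil(J+1)/R\rceil$. We repeat the construction of Section \ref{sec:spaces}, replacing the $\psi_j$ by
\[
\widetilde\psi_j=\kappa_j-\kappa_{j-b},\qquad j\ge0,\quad j\equiv J\pmod b .
\]
At most $R$ of these indices satisfy $j\le J$. The new functions satisfy \eqref{psi}, vanish at $t=1$, and belong to $\Pol_{m_{j+1}}$. So the proof of Lemma \ref{lem:Q} is unchanged, including \eqref{synthesis}, except for \eqref{analysis}.

The coefficient $\widetilde d_j=(u,\widetilde\psi_j)_\varpi$ is the sum of the $d_i$ with $j-b<i\le j$ and $i\ge0$. By the Cauchy--Schwarz inequality and \eqref{analysis},
\[
\sum_j\mu_j\widetilde d_j^{\,2}\lesssim64^b\sum_i\mu_id_i^2\lesssim64^b\|u\|_1^2 .
\]
Since $8^{J+1}\le32p$, we have $64^b\lesssim p^{2/R}$. Thus the new one-dimensional projectors have $H^1$ norm $\lesssim p^{1/R}$.

In the proof of Lemma \ref{lem:P}, the bound for $\partial_tV$ uses only the $H^1$ norm of $Q_k$, and the bound for $\nabla_yV$ uses only that of $P^F_\sigma$. These two norms are never multiplied. Hence the second inequality in \eqref{stab} holds with an extra factor $p^{1/R}$, and the first is unchanged. The proof of Theorem \ref{thm:main} now gives (a), (c), (e), and \eqref{Kdiag} with $\nu_i^2=\D_{ii}$ and $K\lesssim p^{2/R}$. The count \eqref{count} becomes $p^kR^{d-k}\lesssim Rp^{d-1}$.

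(ii) By scaling, we may assume that $\operatorname{diam}F=1$. Let $\Lambda\ge1$ be an integer, let $\mu$ be as in Lemma \ref{lem:layers}, and let $w=\sum_ic_i\varphi_i\in X_\mu$. We denote by $w_-$ the part of this sum with $\nu_i<\mu/\Lambda$, and by $w_+$ the part with $\nu_i>\Lambda\mu$. From \eqref{Kdiag} we get
\begin{align*}
\|w_-\|_0&\le K\|w\|_0, & \|w_-\|_*&\le K\mu\Lambda^{-1}\|w\|_0,\\
\|w_+\|_*&\le K\|w\|_*, & \|w_+\|_0&\le K(\Lambda\mu)^{-1}\|w\|_* .
\end{align*}
The trace inequality $\|v\|_{0,F}^2\lesssim\|v\|_{0,\Omega}\|v\|_*$ and \eqref{layer} then yield
\[
\|w_\pm\|_{0,F}^2\lesssim K^2\Lambda^{-1}\|w\|_{0,F}^2 .
\]
We fix $\Lambda\approx K^2$ so large that $\|w_\pm\|_{0,F}\le\frac13\|w\|_{0,F}$.

Let $\mathcal N_\mu$ be the set of indices $i$ with $\varphi_i|_F\ne0$ and $\mu/\Lambda\le\nu_i\le\Lambda\mu$. Suppose that $c_i=0$ for all $i\in\mathcal N_\mu$. Then $w=w_-+w_+$ on $F$, so $w|_F=0$, and $w=0$ by \eqref{layer}. The map $w\mapsto(c_i)_{i\in\mathcal N_\mu}$ is therefore injective on $X_\mu$, and
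\[
\#\mathcal N_\mu\ge\dim X_\mu\gtrsim p^{d-1}.
\]

Finally, let $\bar m$ be the least even integer not smaller than $\sqrt p$. We take $\mu=m^2$ for all $m=\bar m(2\Lambda)^l\le p/2$, $l=0,1,\dots$. The corresponding sets $\mathcal N_\mu$ are disjoint. Their number is at least
\[
\frac{\log\big(p/(2\bar m)\big)}{\log(2\Lambda)}\gtrsim\frac{\log p}{\log(2K)} .
\]
Summing their cardinalities proves the claim.
\end{proof}

\begin{remark}
On a fixed mesh, $\|\cdot\|_*$ is equivalent to $|\cdot|_1$ on $H^1_0(\Omega)$. Consider a fixed simplicial mesh and any conforming space that contains the finite element space of degree $p$. Suppose that a basis has $O(p^{d-1})$ functions with nonzero trace on some interior face, as the usual finite and virtual element bases do. By Theorem \ref{thm:sharp}(ii), the condition number of either the diagonally scaled mass matrix or the diagonally scaled stiffness matrix grows at least like a positive power of $p$. Orthonormalizing within the usual layout of the unknowns therefore cannot lead to \eqref{diag}. The $\log p$ layers of Section \ref{sec:spaces} are needed.
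\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AJ} M. Ainsworth and S. Jiang. Preconditioning the mass matrix for high order finite element approximation on triangles. \emph{SIAM J. Numer. Anal.}, 57:355--377, 2019.
\bibitem{ABBV} P. F. Antonietti, S. Berrone, M. Busetto, and M. Verani. Agglomeration-based geometric multigrid schemes for the Virtual Element Method. arXiv:2112.11080.
\bibitem{AMV} P. F. Antonietti, L. Mascotto, and M. Verani. A multigrid algorithm for the $p$-version of the Virtual Element Method. arXiv:1703.02285.
\bibitem{BCMP} I. Babu\v{s}ka, A. Craig, J. Mandel, and J. Pitk\"aranta. Efficient preconditioning for the $p$-version finite element method in two dimensions. \emph{SIAM J. Numer. Anal.}, 28:624--661, 1991.
\bibitem{VEM} L. Beir\~ao da Veiga, F. Brezzi, A. Cangiani, G. Manzini, L. D. Marini, and A. Russo. Basic principles of virtual element methods. \emph{Math. Models Methods Appl. Sci.}, 23:199--214, 2013.
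\bibitem{hpVEM} L. Beir\~ao da Veiga, A. Chernov, L. Mascotto, and A. Russo. Basic principles of $hp$ virtual elements on quasiuniform meshes. arXiv:1508.02242.
\bibitem{BPP} S. Bertoluzza, M. Pennacchio, and D. Prada. BDDC and FETI-DP for the virtual element method. \emph{Calcolo}, 54:1565--1593, 2017.
\bibitem{BDK} M. Bownik, K. Dziedziul, and A. Kamont. Smooth orthogonal projections on Riemannian manifold. arXiv:1803.03634.
\bibitem{BH} D. Braess and W. Hackbusch. A new convergence proof for the multigrid method including the V-cycle. \emph{SIAM J. Numer. Anal.}, 20:967--975, 1983.
\bibitem{BFKP} P. D. Brubeck, P. E. Farrell, R. C. Kirby, and C. Parker. Fast solvers for the high-order FEM simplicial de Rham complex: Extended edition. arXiv:2506.17406.
\bibitem{CJRT} G. Cohen, P. Joly, J. E. Roberts, and N. Tordjman. Higher order triangular finite elements with mass lumping for the wave equation. \emph{SIAM J. Numer. Anal.}, 38:2047--2078, 2001.
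\bibitem{CM} R. R. Coifman and Y. Meyer. Remarques sur l'analyse de Fourier \`a fen\^etre. \emph{C. R. Acad. Sci. Paris S\'er. I}, 312:259--261, 1991.
\bibitem{DGH1} G. C. Donovan, J. S. Geronimo, and D. P. Hardin. Intertwining multiresolution analyses and the construction of piecewise-polynomial wavelets. \emph{SIAM J. Math. Anal.}, 27:1791--1815, 1996.
\bibitem{DGH2} G. C. Donovan, J. S. Geronimo, and D. P. Hardin. Compactly supported, piecewise affine scaling functions on triangulations. \emph{Constr. Approx.}, 16:201--219, 2000.
\bibitem{Gri} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem{HW} K. Hu and R. Winther. Well-conditioned frames for high order finite element methods. arXiv:1705.07113.
\bibitem{IT} K. G. Ivanov and V. Totik. Fast decreasing polynomials. \emph{Constr. Approx.}, 6:1--20, 1990.
\bibitem{Mas} L. Mascotto. Ill-conditioning in the Virtual Element Method: stabilizations and bases. arXiv:1705.10581.
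\bibitem{MS} J. M. Melenk and S. Sauter. Convergence analysis for finite element discretizations of the Helmholtz equation with Dirichlet-to-Neumann boundary conditions. \emph{Math. Comp.}, 79:1871--1914, 2010.
\bibitem{Mul} W. A. Mulder. Quadrature rules for the mass and stiffness matrices of finite elements for the wave equation on the 2-, 3- and 4-simplex. arXiv:2607.04995.
\bibitem{SMPZ} J. Sch\"oberl, J. M. Melenk, C. Pechstein, and S. Zaglmayr. Additive Schwarz preconditioning for $p$-version triangular and tetrahedral finite elements. \emph{IMA J. Numer. Anal.}, 28:1--24, 2008.
\bibitem{Sch} C. Schwab. \emph{$p$- and $hp$-Finite Element Methods}. Oxford University Press, 1998.
\end{thebibliography}
\end{document}
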